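\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{maintheorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\CT}{\widehat{\mathbf{T}}}
\newcommand{\Sel}{\mathsf{Sel}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dmu}{\,\mathrm{d}\mu}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}{^{\uparrow}}
\newcommand{\condC}{\textup{(\textbf{C})}}
\newcommand{\condH}{\textup{(\textbf{H})}}

\title[The Clarke tangent cone to epigraphs of integral functionals]{The Clarke tangent cone to epigraphs of integral functionals in (products of) Lebesgue spaces}
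\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X$ be a finite product of Lebesgue--Bochner spaces with finite exponents, built on a complete $\sigma$-finite measure space and separable Banach spaces. Evgeniev showed that the Clarke tangent cone to a closed decomposable set can be computed pointwise. We extend this theorem from sets to integral functionals $I_f$ of arbitrary normal integrands. Assuming only that $I_f$ is finite at $x$ and bounded below near $x$, we give a necessary and sufficient condition for the Clarke subdifferential $\partial\up I_f(x)$ to be nonempty, and prove that in this case
$$
I_f\up(x;v)=\int_T h(t,v(t))\dmu\quad\text{for }v\in\cK,\qquad I_f\up(x;v)=+\infty\quad\text{for }v\notin\cK .
$$
Here $h(t,\cdot)$ is a limit of penalized Dini derivatives of $f(t,\cdot)$, and the cone $\cK$ is defined by convergence in measure of the same derivatives after normalization.

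We deduce the classical interchange of the Clarke subdifferential and the integral for integrands that are locally Lipschitz on their domains and, for exponents greater than one, for all semialgebraic integrands and all integrands on the real line. A continuous integrand on $\RR^2$ shows that no pointwise rule of any kind is valid in general.
\end{abstract}

\maketitle

\section{Statement of the problem and review of earlier work}

Fix a complete $\sigma$-finite measure space $(T,\Sigma,\mu)$, separable Banach spaces $Z_1,\dots,Z_m$ and exponents $p_1,\dots,p_m\in[1,\infty)$ with conjugates $q_1,\dots,q_m$. Put
$$
Z:=\prod_{i=1}^m Z_i,\quad |z|:=\sum_{i=1}^m|z_i|,\qquad
X:=\prod_{i=1}^m L^{p_i}(T,Z_i),\quad \|z\|:=\sum_{i=1}^m\|z_i\|_{L^{p_i}} .
$$
The main case is $m=1$, where $X=L^p(T,Z)$. A \emph{normal integrand} is a $\Sigma\otimes\mathcal B(Z)$-measurable function $f:T\times Z\to\RR\cup\{+\infty\}$ whose sections $f_t:=f(t,\cdot)$ are lower semicontinuous. It defines the functional
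$$
I_f(z):=\int_T f_t(z(t))\dmu,\qquad z\in X,
$$
with the value $+\infty$ whenever the positive part is not integrable.

If a function $g$ is finite at $x$, the Clarke tangent cone $\CT_{\epi g}(x,g(x))$ is the epigraph of the Clarke--Rockafellar derivative $g\up(x;\cdot)$. The Clarke subdifferential $\partial\up g(x)$ is the set of continuous linear minorants of $g\up(x;\cdot)$. It is nonempty if and only if $g\up(x;0)=0$; see \cite{Rockafellar1980}. The problem is to compute these objects for $I_f$ from the functions $f_t$. The first candidates are
\begin{align}
I_f\up(x;v)&=\int_T f_t\up(x(t);v(t))\dmu\qquad\text{for all }v\in X,\label{eq:naive}\\
\partial\up I_f(x)&=\{\xi\in X^*:\xi(t)\in\partial\up f_t(x(t))\ \text{a.e.}\}.\label{eq:naivedual}
\end{align}
For the indicator integrand $f_t=\iota_{S(t)}$, equal to $0$ on $S(t)$ and to $+\infty$ elsewhere, $I_f$ is the indicator of the decomposable set $\Sel(S):=\{z\in X:z(t)\in S(t)\text{ a.e.}\}$. Then \eqref{eq:naive} is the following result, which is our starting point.

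\begin{theorem}[Evgeniev \cite{Evgeniev}; Evgeniev, Minkov \cite{EvgenievMinkov}]\label{th:sets}
Let $m\le2$. For every measurable $S:T\rightrightarrows Z$ with nonempty closed values and every $x\in\Sel(S)$,
$$
\CT_{\Sel(S)}(x)=\{v\in X:v(t)\in\CT_{S(t)}(x(t))\ \text{a.e.}\}.
$$
\end{theorem}

Earlier versions for $Z=\RR^n$ are due to Giner \cite{Giner2017} and to Mehlitz and Wachsmuth \cite{MehlitzWachsmuth}; the history is given in \cite{EvgenievMinkov}.

Less is known for general integrands. Giner \cite{Giner1998} proved the inequality ``$\le$'' in \eqref{eq:naive} for $Z=\RR^n$ under a growth condition. Giner and Penot \cite{GinerPenot} obtained equality under pointwise regularity assumptions. For $Z=\RR^n$, $1<p<\infty$ and nonatomic $\mu$, Giner \cite{Giner2017} computed $\partial\up I_f(x)$ when the limiting subdifferentials of the $f_t$ have an $L^q$-selection and $\partial\up f_t(x(t))$ is their closed convex hull. He also treated locally Lipschitz $f_t$. The latter case was recently extended as follows.

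\begin{theorem}[Evgeniev \cite{Evgeniev2}]\label{th:lip}
Let $m\le2$ and let $Z$ be reflexive. Suppose that $I_f$ is finite and lower semicontinuous at $x$, that $f_t$ is Lipschitz near $x(t)$ for a.e.\ $t$, and that $\partial\up I_f(x)\neq\emptyset$. Then \eqref{eq:naivedual} holds.
\end{theorem}

It is also shown in \cite{Evgeniev2} that $\partial\up I_f(x)$ is decomposable without the Lipschitz assumption. To our knowledge, three questions remained unanswered for general normal integrands: when this set is nonempty, what it is, and whether it is determined pointwise. In \cite{Evgeniev} it is remarked that a positive answer as general as Theorem~\ref{th:sets} is not to be expected. We answer all three questions in the generality of Theorem~\ref{th:sets}. Infinite exponents, for which \cite{Evgeniev,Evgeniev2} contain conditional results, are not considered.

\section{Main contributions}

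Throughout, $f$ is a normal integrand, $x\in X$, and we assume
\begin{itemize}
\item[\condH] $I_f(x)\in\RR$ and $I_f$ is bounded below on a neighbourhood of $x$.
\end{itemize}
This holds whenever $I_f$ is finite and lower semicontinuous at $x$.

Split $T$ into its nonatomic part $T_0$ and countably many atoms. Define seminorms on $Z$ by
$$
\pi_t(z):=\sum_{i:\,p_i>1}|z_i|\quad(t\in T_0),\qquad \pi_t(z):=|z|\quad(t\notin T_0).
$$
If all exponents exceed one, $\pi_t$ is just the norm. For $k\in(0,\infty)^m$ put $|z|_k:=\sum_ik_i|z_i|$. A number $K>0$ is identified with $(K,\dots,K)$. For $z\in\dom f_t$ and $u\in Z$ consider the penalized Dini derivative
\begin{equation}\label{eq:D}
D_kf_t(z;u):=\sup_{\rho>0}\ \inf_{\substack{0<\eta<\rho\\ \pi_t(w-z)<\rho}}\frac{f_t(w)-f_t(z)+|w-z-\eta u|_k}{\eta}.
\end{equation}
We call $z$ a \emph{$k$-calm point} of $f_t$ if $f_t(w)\ge f_t(z)-|w-z|_k$ whenever $\pi_t(w-z)$ is small enough. On $T_0$ these notions are global in the variables with exponent one. The same effect is known for Fr\'echet subgradients in $L^1$ \cite{Chieu}. Set
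\begin{gather*}
U_\delta(t):=\{z\in Z:|z-x(t)|<\delta,\ |f_t(z)-f_t(x(t))|<\delta\},\\
\Gamma_{k,\delta}(t,u):=\sup_{z\in U_\delta(t)}D_kf_t(z;u),\qquad H_k(t,u):=\inf_{\delta>0}\Gamma_{k,\delta}(t,u).
\end{gather*}
The formula involves the two quantities
$$
h(t,u):=\sup_{K>0}H_K(t,u),\qquad \sigma_{K,\delta}(t,u):=\frac{\max\{\Gamma_{K,\delta}(t,u),0\}}{K}.
$$
The first records the bounded slopes of $f_t$ near $x(t)$, and the second records the slopes of order $K$. This parallels the splitting of Clarke subgradients in $\RR^n$ into limiting and horizon parts \cite{RockafellarWets}. Let
$$
\cK:=\{v\in X:\ \sigma_{K,\delta}(\cdot,v(\cdot))\to0\text{ locally in measure as }(K,\delta)\to(\infty,0)\},
$$
where ``locally'' means on every set of finite measure. Finally, consider the calmness condition
\begin{itemize}
\item[\condC] there is $k:T\to(0,\infty)^m$ with $k_i\in L^{q_i}(T)$ for all $i$ such that, for a.e.\ $t$ and every $\delta>0$, the set $U_\delta(t)$ contains a $k(t)$-calm point of $f_t$.
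\end{itemize}
It takes the place of the integrable selection of limiting subgradients in \cite{Giner2017}.

\begin{maintheorem}\label{th:main}
Assume \condH. For every $v\in X$,
\begin{equation}\label{eq:main}
I_f\up(x;v)=
\begin{cases}
\displaystyle\int_Th(t,v(t))\dmu&\text{if $v\in\cK$ and \condC\ holds},\\[2mm]
-\infty&\text{if $v\in\cK$ and \condC\ fails},\\
+\infty&\text{if }v\notin\cK.
\end{cases}
\end{equation}
In particular, $\partial\up I_f(x)\ne\emptyset$ if and only if \condC\ holds. Moreover, $\cK=\Sel(C)$ for a measurable closed-valued $C:T\rightrightarrows Z$, and under \condC
\begin{equation}\label{eq:maindual}
\partial\up I_f(x)=\{\xi\in X^*:\text{for a.e.\ }t,\ \langle\xi(t),u\rangle\le h(t,u)\text{ for all }u\in C(t)\}.
\end{equation}
\end{maintheorem}

The functions $h(t,\cdot)$ and $\sigma_{K,\delta}(t,\cdot)$ are computed in $Z$ from $f_t$ alone. When all exponents exceed one and \condC\ holds, replacing convergence in measure by convergence a.e.\ in the definition of $\cK$ would turn \eqref{eq:main} into \eqref{eq:naive}. This leads to new classes for which the pointwise formulas are true.

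\begin{maintheorem}\label{th:pointwise}
Assume \condH\ and \condC. Then \eqref{eq:naive} and \eqref{eq:naivedual} hold in each of the following cases:
\begin{enumerate}[\upshape(a)]
\item for a.e.\ $t\in T_0$, the restriction of $f_t$ to $\dom f_t$ is Lipschitz near $x(t)$;
\item all $p_i>1$, $\dim Z<\infty$, and $f_t$ is semialgebraic for a.e.\ $t\in T_0$;
\item $X=L^p(T,\RR)$ with $1<p<\infty$.
\end{enumerate}
\end{maintheorem}

Case (a) contains both Theorem~\ref{th:sets} and Theorem~\ref{th:lip}, the latter without reflexivity. It also covers every normal integrand over a purely atomic measure. In general, however, convergence in measure cannot be replaced by any pointwise condition.

\begin{maintheorem}\label{th:counter}
Let $X=L^p([0,1],\RR^2)$, $1\le p<\infty$, and let $q$ be conjugate to $p$. There is a normal integrand $f$, continuous in $z$ and satisfying $0\le f_t(z)\le\mathrm{const}\cdot|z|^{1/2}$, such that
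$$
\partial\up f_t(0)=\RR^2\ \text{ for every }t,\qquad\text{but}\qquad\partial\up I_f(0)=\{0\}\times L^q([0,1]).
$$
Moreover, there is no way of assigning sets $\partial^*g(0)\subset\RR^2$ to continuous functions $g\ge0$ on $\RR^2$ with $g(0)=0$ so that
$$
\partial\up I_\varphi(0)=\{\xi\in X^*:\xi(t)\in\partial^*\varphi_t(0)\text{ a.e.}\}
$$
for all normal integrands $\varphi$ with such sections.
\end{maintheorem}

The two inequalities in \eqref{eq:main} are proved separately. Both use a variant of Treiman's lemma in which the function enters linearly, so that it can be integrated (Lemma~\ref{lem:treiman}). For the pointwise-to-global estimate we replace the norm of $X$ by an integral penalty and apply a mean value inequality for each $t$. For the global-to-pointwise estimate we patch pointwise base points, as in \cite{Evgeniev}. The point $x$ need not be calm, so on the leftover set it is replaced by a point given by Ekeland's principle.

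\section{Preliminaries and notation}

We write $d_S$ for the distance to a set $S$ and $s^+:=\max\{s,0\}$. The notation $z_n\to_g x$ means $z_n\to x$ and $g(z_n)\to g(x)$. Products carry the sum norm. The dual $X^*$ consists of the weak$^*$ measurable $\xi:T\to Z^*$ with $|\xi_i|\in L^{q_i}$, acting by integration \cite[Section 1.5]{CembranosMendoza}. Put
$$
\Theta(z):=\sum_i|z_i|^{p_i},\qquad \bar p:=\max_ip_i,\qquad P:=2^{\bar p-1},
$$
so that $\Theta(z+w)\le P(\Theta(z)+\Theta(w))$. Let $\nu(t)$ be the mass of the atom containing $t$, with $\nu=0$ on $T_0$. Fix a measurable $\theta:T\to(0,\infty)$ with $\int_T\theta\dmu\le1$.

\begin{definition}
Let $S$ be a subset of a Banach space and $y\in S$. A vector $v$ belongs to $\CT_S(y)$ if $d_S(y'+\eta v)/\eta\to0$ as $S\ni y'\to y$ and $\eta\downarrow0$.
\end{definition}

For a function $g$ on a Banach space, $D_Kg(z;v)$ is defined as in \eqref{eq:D}, with the penalty $K\|w-z-\eta v\|$ and with the norm in place of $\pi_t$. This convention applies to $g=I_f$.

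The following facts are read off from \eqref{eq:D}. The derivative $D_kf_t(z;u)$ is nondecreasing in $k$. If $z$ is not $k$-calm, it equals $-\infty$ for all $u$. If $z$ is $k$-calm, it is positively homogeneous in $u$, vanishes at $u=0$, and is $1$-Lipschitz for $|\cdot|_k$. The same alternative holds for $\Gamma_{k,\delta}(t,\cdot)$ and $H_k(t,\cdot)$. Consequently $\sigma_{K,\delta}(t,\cdot)$ is $1$-Lipschitz and $0\le\sigma_{K,\delta}(t,u)\le|u|$. If $k$ is as in \condC, then for a.e.\ $t$
\begin{equation}\label{eq:hbound}
h(t,0)=0,\qquad h(t,u)\ge H_{k(t)}(t,u),\qquad |H_{k(t)}(t,u)|\le|u|_{k(t)} .
\end{equation}
By H\"older's inequality and the next lemma, the integral in \eqref{eq:main} therefore exists in $(-\infty,+\infty]$.

We use the following standard results \cite[Chapter III]{CastaingValadier}. The projection on $T$ of a set in $\Sigma\otimes\mathcal B(Z)$ is measurable, and the set has a measurable selection over its projection. The multifunction $t\mapsto\epi f_t$ has a Castaing representation, that is, a pointwise dense sequence of measurable selections.

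\begin{lemma}\label{lem:meas}
Let $v:T\to Z$ and $k:T\to(0,\infty)^m$ be measurable. With $u=v(t)$ and $k=k(t)$, the infimum in \eqref{eq:D} and $D_kf_t(z;u)$ are jointly measurable in $(t,z)$, and $\Gamma_{k,\delta}(t,u)$ is measurable in $t$. The functions $h(t,u)$ and $f_t\up(x(t);u)$ are jointly measurable in $(t,u)$. On each atom, $f_t$ is independent of $t$ outside a null set.
\end{lemma}

\begin{proof}
Let $(w_j,\alpha_j)$ be a Castaing representation of $\epi f_t$. The constraints in \eqref{eq:D} are open. Hence the infimum is unchanged if $\eta$ is rational and $(w,f_t(w))$ is replaced by the pairs $(w_j(t),\alpha_j(t))$. This gives its measurability and that of $D_kf_t$. The sets $\{t:\Gamma_{k(t),\delta}(t,v(t))>r\}$ are then projections of measurable sets. By the alternative above, $\Gamma_{K,\delta}$ is jointly measurable, and so is $h=\sup_{n\in\NN}\inf_{j\in\NN}\Gamma_{n,1/j}$. The inequality $f_t\up(x(t);u)\le r$ can likewise be tested with the base points $(w_j(t),\alpha_j(t))$ and rational $\eta$. Finally, each $(w_j,\alpha_j)$ is a.e.\ constant on an atom.
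\end{proof}

The next lemma is the usual mean value argument based on Ekeland's principle \cite{Ekeland}.

\begin{lemma}\label{lem:mv}
Let $W$ be a Banach space, $v\in W$, and let $F:W\times[0,\lambda]\to\RR\cup\{+\infty\}$ be lower semicontinuous and bounded below. Suppose that $\psi(s):=\inf F(\cdot,s)$ is finite for all $s$ and that $\psi(\lambda)-\psi(0)>\gamma\lambda$. Then for every $\eps>0$ there are $\bar w\in W$ and $\bar s\in[0,\lambda)$ such that $F(\bar w,\bar s)\le\psi(\bar s)+\eps$ and
$$
F(w,\bar s+\eta)+\eps\|w-\bar w-\eta v\|\ge F(\bar w,\bar s)+\gamma\eta\qquad(w\in W,\ 0\le\eta\le\lambda-\bar s).
$$
\end{lemma}

\begin{proof}
Decreasing $\eps$, assume $\psi(\lambda)-(\gamma+\eps)\lambda>\psi(0)+\eps$. Give $W\times[0,\lambda]$ the complete metric $d$ induced by the norm $\|w-sv\|+|s|$, and put $G(w,s):=F(w,s)-(\gamma+\eps)s$. Ekeland's principle gives a point $(\bar w,\bar s)$ with $G(\bar w,\bar s)\le\inf G+\eps$ that minimizes $G+\eps d(\cdot,(\bar w,\bar s))$. Both inequalities follow. Since $\inf G\le\psi(0)$, the choice of $\eps$ excludes $\bar s=\lambda$.
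\end{proof}

The following criterion is an analytic variant of Treiman's lemma \cite[Lemma 2.1]{Treiman}. For related descriptions of $g\up$ by Dini derivatives, see \cite{Ioffe}.

\begin{lemma}\label{lem:treiman}
Let $g:W\to\RR\cup\{+\infty\}$ be lower semicontinuous on a Banach space $W$ and finite at $y$. Let $v\in W$ and $r\in\RR$. Then $g\up(y;v)>r$ if and only if there are $c>0$, $K_n\ge1$ and $z_n\to_g y$ with
$$
D_{K_n}g(z_n;v)\ge r+cK_n\qquad\text{for all }n.
$$
\end{lemma}

\begin{proof}
Suppose that such sequences exist and that $(v,r)$ is Clarke tangent to $\epi g$ at $(y,g(y))$. For large $n$ and all small $\eta>0$ there is $(v',r')$ within $c/2$ of $(v,r)$ with $g(z_n+\eta v')\le g(z_n)+\eta r'$. Hence $D_{K_n}g(z_n;v)\le r+cK_n/2$, a contradiction.

Conversely, suppose that $(v,r)$ is not tangent. Then there is $c>0$ such that
$$
\inf_w\big\{\|w-z-\lambda v\|+(g(w)-\alpha-\lambda r)^+\big\}=d_{\epi g}\big((z,\alpha)+\lambda(v,r)\big)>c\lambda
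$$
for some $(z,\alpha)\in\epi g$ and $\lambda\in(0,1]$ with $(z,\alpha,\lambda)$ arbitrarily close to $(y,g(y),0)$. The function $\chi(s):=\frac12(s+\sqrt{s^2+c^2\lambda^2})$ satisfies $s^+<\chi(s)\le s^++c\lambda/2$ and $0<\chi'<1$. With $\chi(+\infty):=+\infty$, put
$$
F(w,s):=\|w-z-sv\|+\chi(g(w)-\alpha-sr).
$$
Then $\psi(0)\le c\lambda/2$, $\psi(\lambda)>c\lambda$, and $\psi(s)\le F(z,s)\le\lambda(\|v\|+|r|+c)$. Apply Lemma~\ref{lem:mv} with $\gamma=c/2$ and $\eps=\lambda$. Its first inequality gives $\|\bar w-z\|\le M\lambda$ and $g(\bar w)\le\alpha+M\lambda$, where $M$ depends only on $v,r,c$. By lower semicontinuity, $\bar w\to_g y$ as $(z,\alpha,\lambda)\to(y,g(y),0)$.

Write $s_0:=g(\bar w)-\alpha-\bar sr$, $\Delta:=g(w)-g(\bar w)-\eta r$ and $e:=\|w-\bar w-\eta v\|$. The second inequality of Lemma~\ref{lem:mv} and the triangle inequality give
$$
\chi(s_0+\Delta)\ge\chi(s_0)+c\eta/2-2e .
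$$
The inverse of $\chi$ is increasing and has derivative $\beta>1$ at $\chi(s_0)$. Thus, for $(w,\eta)$ close to $(\bar w,0)$,
$$
\Delta\ge\beta(c\eta/2-2e)-o(\eta+e)\ge\beta(c\eta/4-3e).
$$
With $K:=3\beta$ this yields $D_Kg(\bar w;v)\ge r+(c/12)K$.
\end{proof}

We also need a quantitative form of the splitting argument that produces growth conditions for superposition operators; compare \cite{AppellZabrejko}.

\begin{lemma}\label{lem:split}
Let $\phi$ be a normal integrand with $\phi(\cdot,0)=0$, and let $\beta,R>0$. Suppose that $I_\phi(u)\ge-\beta$ whenever $\int_T\Theta(u)\dmu\le2R$. Then there is a measurable $a\ge0$ with $\int_Ta\dmu\le\beta$ such that, for a.e.\ $t$,
$$
\phi(t,u)\ge-a(t)-\frac\beta R\,\Theta(u)\qquad\text{whenever }\nu(t)\Theta(u)\le R .
$$
\end{lemma}

\begin{proof}
Let $-a(t)\le0$ be the infimum of $\phi(t,u)+\frac\beta R\Theta(u)$ over $\{u:\nu(t)\Theta(u)\le R\}$. It is measurable by the projection theorem. Suppose $\int_Ta\dmu>\beta$. Measurable selection and truncation give $u\in X$ with $\nu\Theta(u)\le R$, $\phi(\cdot,u)\le0$ and
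$$
I_\phi(u)<-\beta\Big(1+\frac1R\int_T\Theta(u)\dmu\Big).
$$
The finite measure $\Theta(u)\mu$ has no atom of mass greater than $R$. So $T$ splits into finitely many sets of mass at most $R$ for this measure. Grouping them, we get a partition into sets $A_j$ of mass at most $2R$, all but at most one of which have mass at least $R$. There are at most $1+R^{-1}\int_T\Theta(u)\dmu$ of them, and $I_\phi(\ind_{A_j}u)\ge-\beta$ for each $j$. Summing over $j$ gives a contradiction.
\end{proof}

\section{The main result in $L^{p_1}\times\dots\times L^{p_m}$}\label{sec:main}

We first normalize the problem. Passing to $f_t(x(t)+\cdot)-f_t(x(t))$ and discarding a null set, we assume $x=0$ and $f_t(0)=0$. By \condH, Lemma~\ref{lem:split} applies to $f$ for some $\beta,R$. Redefine $f_t(z)$ to be $+\infty$ where $\nu(t)\Theta(z)>R$. This does not change $I_f$ near $0$, nor $f_t$ for $t\in T_0$. On an atom it does not change $\Gamma_{k,\delta}(t,\cdot)$ once $\delta$ is below a threshold depending only on the atom. Hence $h$, $\cK$ and \condC\ are unaffected. We may therefore assume
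\begin{equation}\label{eq:growth}
f_t(z)\ge-a(t)-b\,\Theta(z)\quad\text{for all }t,z,\qquad 0\le a\in L^1(T),\ b>0 .
\end{equation}
By Fatou's lemma, $I:=I_f$ is now lower semicontinuous on $X$, and it never equals $-\infty$.

We start with the pointwise-to-global estimate.

\begin{proposition}\label{prop:upper}
If $v\in\cK$, $r\in\RR$ and $I\up(0;v)>r$, then \condC\ holds and $\int_Th(t,v(t))\dmu\ge r$.
\end{proposition}

\begin{proof}
\emph{Step 1: rescaling.} By Lemma~\ref{lem:treiman}, after decreasing $c$, there are $c>0$, $K_n\ge1$, $z_n\to_I0$ and $\rho_n\in(0,1]$ with
\begin{equation}\label{eq:star}
I(w)-I(z_n)+K_n\|w-z_n-\eta v\|\ge\eta(r+cK_n)
\end{equation}
whenever $\|w-z_n\|\le\rho_n$ and $0\le\eta\le\rho_n$. The case $\eta=0$ is obtained by a passage to the limit.

An argument of Giner (\cite{Giner1998}; see \cite[Lemma 2.2]{Evgeniev2}) shows that $f(\cdot,z_n)\to0$ in $L^1$. Indeed, lower semicontinuity along the sequence $\ind_{\{f(\cdot,z_n)<0\}}z_n\to0$ forces the negative parts to tend to $0$ in $L^1$. Since $I(z_n)\to0$, so do the positive parts. Passing to a subsequence, we assume that $z_n(t)\to_{f_t}0$ a.e., and that $(K_n)$ either is bounded or tends to $\infty$. Put
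$$
\eta_n:=\frac{\rho_n}{mn^2K_n},\qquad \phi_n(t,u):=\frac{f_t(z_n(t)+\eta_nu)-f_t(z_n(t))}{\eta_nK_n}.
$$
Taking $\eta=0$ and $\eta=\eta_n$ in \eqref{eq:star}, we obtain
\begin{equation}\label{eq:rescaled}
I_{\phi_n}(u)\ge-\|u\|,\qquad I_{\phi_n}(u)+\|u-v\|\ge\frac r{K_n}+c\qquad\text{if }\|u\|\le mn^2 .
\end{equation}

We claim that for $n\ge2$ there is $a_n\ge0$ with $\int_Ta_n\dmu\le2m$ such that, for a.e.\ $t$,
\begin{equation}\label{eq:phin}
\phi_n(t,u)\ge-a_n(t)-2m\,\Theta(u)\qquad\text{whenever }\nu(t)\Theta(u)\le n^2 .
\end{equation}
For $\nu(t)\Theta(u)\le1$ this is Lemma~\ref{lem:split} with $R=1$ and $\beta=2m$. Otherwise $t$ lies in an atom $A$, and $\|\ind_Au\|\le m\nu(t)\Theta(u)\le mn^2$. Then \eqref{eq:rescaled} gives $\nu(t)\phi_n(t,u)=I_{\phi_n}(\ind_Au)\ge-m\nu(t)\Theta(u)$, which proves the claim.

\emph{Step 2: an integral penalty.} Since $s\le\eps+\eps^{1-p}s^p$ for $s\ge0$, $\eps>0$ and $p\ge1$, we can fix $N\ge4mP$ such that
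\begin{equation}\label{eq:N}
\|u\|\le\frac c2+N\int_T\Theta(u)\dmu\qquad\text{for all }u\in X.
\end{equation}
For $s\in[0,1]$ define
$$
F_n(t,u,s):=\phi_n(t,u)+N\Theta(u-sv(t))\quad\text{if }\nu(t)\Theta(u)\le n^2,
$$
and $F_n(t,u,s):=+\infty$ otherwise. We have $F_n(t,0,s)\le N\Theta(v(t))$, while \eqref{eq:phin} gives
$$
F_n(t,u,s)\ge-a_n(t)-\frac N2\Theta(v(t))+\frac N2\Theta(u-sv(t)).
$$
Put $\tau_n:=3\Theta(v)+a_n+\theta$, and note that $M:=\sup_n\int_T\tau_n\dmu<\infty$. By the last two bounds, every $u$ that minimizes $F_n(t,\cdot,s)$ up to an error $\theta(t)$ satisfies
\begin{equation}\label{eq:nearmin}
\Theta(u-sv(t))\le\tau_n(t),\qquad\Theta(u)\le2P\tau_n(t),\qquad\phi_n(t,u)\le N\tau_n(t).
\end{equation}

The function $\psi_n(t):=\inf_uF_n(t,u,1)$ is integrable. For $\eps\in(0,1)$ select a measurable $u$ with $F_n(t,u(t),1)\le\psi_n(t)+\eps\theta(t)$. Then $\int_T\Theta(u)\dmu\le2PM$, so \eqref{eq:rescaled} applies to $u$ when $n^2\ge2PM$. Using \eqref{eq:N} for $u-v$ and letting $\eps\downarrow0$, we get for these $n$
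\begin{equation}\label{eq:psin}
\int_T\psi_n\dmu\ge\frac r{K_n}+\frac c2,\qquad\psi_n\le N\Theta(v).
\end{equation}

\emph{Step 3: a pointwise bound.} Define $k_n:T\to(0,\infty)^m$ by $k_{n,i}:=2p_iNK_n\tau_n^{1/q_i}$, where $1/\infty=0$. We show that for a.e.\ $t$ and every $\delta>0$,
\begin{equation}\label{eq:key}
K_n\psi_n(t)\le\Gamma_{k_n(t),\delta}(t,v(t))\qquad\text{for all large }n.
\end{equation}
Since $\sum_nn^{-2}\int_T\tau_n\dmu<\infty$, we have $\tau_n(t)/n^2\to0$ a.e. Fix $\delta$ and a point $t$ at which this holds, $z_n(t)\to_{f_t}0$, and \eqref{eq:phin} is valid for all $n\ge2$. If $u$ satisfies \eqref{eq:nearmin}, then $w:=z_n(t)+\eta_nu$ satisfies
$$
|w|\le|z_n(t)|+\frac{m+2P\tau_n(t)}{n^2},\qquad f_t(w)\le f_t(z_n(t))+\frac{N\tau_n(t)}{n^2}.
$$
Both bounds tend to $0$, and $f_t$ is lower semicontinuous at $0$. Hence, for all large $n$, every such $u$ has $w\in U_\delta(t)$ and $\nu(t)\Theta(u)<n^2$.

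Fix such an $n$ and a number $\gamma<\psi_n(t)$. As $F_n(t,0,0)=0$, Lemma~\ref{lem:mv} applies to $F_n(t,\cdot,\cdot)$ with $\lambda=1$ and direction $v(t)$. We use it with
$$
\eps:=\min\Big\{\theta(t),\ \min_i\frac{k_{n,i}(t)}{4K_n}\Big\}.
$$
The resulting point $(\bar u,\bar s)$ satisfies \eqref{eq:nearmin}. Write $\bar e:=\bar u-\bar sv(t)$ and $e:=u-\bar u-\eta v(t)$. Since $|\bar e_i|\le\tau_n(t)^{1/p_i}$,
$$
|\bar e_i+e_i|^{p_i}-|\bar e_i|^{p_i}\le\tfrac32\,p_i\,\tau_n(t)^{1/q_i}|e_i| .
$$
This is true for all $e_i$ if $p_i=1$, and for small $e_i$ if $p_i>1$. So it holds for all $i$ when $\eta$ and $\pi_t(u-\bar u)$ are small. Then also $\nu(t)\Theta(u)\le n^2$, because either $\nu(t)=0$ or $\pi_t$ is the norm. For such $u$ and $\eta$, Lemma~\ref{lem:mv} gives
$$
\phi_n(t,u)-\phi_n(t,\bar u)+K_n^{-1}|u-\bar u-\eta v(t)|_{k_n(t)}\ge\gamma\eta .
$$
Multiplying by $\eta_nK_n$, we find $D_{k_n(t)}f_t(\bar w;v(t))\ge K_n\gamma$ at the point $\bar w:=z_n(t)+\eta_n\bar u\in U_\delta(t)$. Letting $\gamma\uparrow\psi_n(t)$ proves \eqref{eq:key}.

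\emph{Step 4: passage to the limit.} For $\Lambda\ge1$ put $L:=2\bar pN\Lambda$. Then
\begin{equation}\label{eq:cheb}
\mu\{\tau_n>\Lambda\}\le M/\Lambda,\qquad k_{n,i}\le LK_n\ \text{ on }\{\tau_n\le\Lambda\}.
\end{equation}

Suppose $K_n\to\infty$. Let $\mu(E)<\infty$ and $\eps>0$. Because $v\in\cK$, there is $\delta>0$ such that
$$
\mu\{t\in E:\sigma_{LK_n,\delta}(t,v(t))>\eps/L\}\le1/\Lambda\qquad\text{for all large }n.
$$
By \eqref{eq:key} and \eqref{eq:cheb}, $\limsup_n\mu\{t\in E:\psi_n(t)>\eps\}\le(M+1)/\Lambda$. As $\Lambda$ is arbitrary, $\psi_n^+\to0$ locally in measure. These functions are dominated by $N\Theta(v)$, so their integrals tend to $0$. This contradicts \eqref{eq:psin}.

Hence $\bar K:=\sup_nK_n<\infty$. By Fatou's lemma, $\tau:=\theta+\liminf_n\tau_n$ is integrable, so $k_i:=2p_iN\bar K\tau^{1/q_i}$ belongs to $L^{q_i}$. For a.e.\ $t$ we have $k_n(t)\le k(t)$ for infinitely many $n$. Then \eqref{eq:key} gives $\Gamma_{k(t),\delta}(t,v(t))>-\infty$ for every $\delta>0$. This is \condC.

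Finally, let $g_n:=(K_n\psi_n-h(\cdot,v))^+$. Since $\inf_\delta\Gamma_{L\bar K,\delta}\le h$, relations \eqref{eq:key} and \eqref{eq:cheb} show that $\ind_{\{\tau_n\le\Lambda\}}g_n\to0$ a.e.\ for each $\Lambda$. Thus $g_n\to0$ locally in measure. By \eqref{eq:hbound} and \eqref{eq:psin}, $g_n\le N\bar K\Theta(v)+|v|_k\in L^1$. Therefore
$$
r\le\limsup_n\int_TK_n\psi_n\dmu\le\int_Th(t,v(t))\dmu .\qedhere
$$
\end{proof}

The global-to-pointwise estimate rests on the following patching construction.

\begin{lemma}\label{lem:patch}
Let $v\in X$, $\mu(A)<\infty$, $\delta\in(0,1]$ and $\gamma\in L^1(A)$. Let $k:A\to(0,\infty)^m$ be measurable with $\|k_i\|_{L^{q_i}(A)}\le K$ for all $i$, and suppose that $\gamma(t)<\Gamma_{k(t),\delta}(t,v(t))$ a.e.\ on $A$. Then there is $B\subset A$, with $\mu(A\setminus B)$ as small as we wish, that has the following property. If $\Lambda>b+\alpha$, where $\alpha:=\int_{T\setminus B}a\dmu$, then some $z\in X$ satisfies
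\begin{gather*}
\|z\|\le m\delta(1+\mu(A))+\frac{\alpha}{\Lambda-b},\qquad I(z)\le\delta\mu(A),\\
D_{K+bP+\Lambda+1}I(z;v)\ge\int_B\gamma\dmu-\Lambda\|\ind_{T\setminus B}v\| .
\end{gather*}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:meas}, select measurably $z(t)\in U_\delta(t)$ with $D_{k(t)}f_t(z(t);v(t))>\gamma(t)$ a.e.\ on $A$. Removing from $A$ a set of small measure, we obtain $B$ and $\rho\in(0,1)$ such that $B$ meets only finitely many atoms, $a$ and $\gamma$ are bounded on $B$, and
\begin{equation}\label{eq:unif}
f_t(w)-f_t(z(t))+|w-z(t)-\eta v(t)|_{k(t)}\ge\eta\gamma(t)
\end{equation}
for $t\in B$, $0<\eta<\rho$ and $\pi_t(w-z(t))<\rho$. We keep $z$ on $B$ and define it anew on $T\setminus B$.

Let $Y$ be the set of $w\in X$ that vanish on $B$ and have $\|w\|\le1$. By \eqref{eq:growth}, $I(w)\ge-\alpha-b\|w\|$ on $Y$. Ekeland's principle, started at $0$, gives $y\in Y$ with
\begin{equation}\label{eq:ek}
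I(y)+\Lambda\|y\|\le0,\qquad I(w)\ge I(y)-\Lambda\|w-y\|\quad(w\in Y).
\end{equation}
In particular $\|y\|\le\alpha/(\Lambda-b)<1$. Put $z:=y$ on $T\setminus B$. The bounds on $\|z\|$ and $I(z)$ follow.

Now let $w\to z$ in $X$ and $\eta\downarrow0$. Put $e:=\|w-z-\eta v\|$, so that $\|w-z\|\le e+\eta\|v\|$, and let
$$
E:=\{t\in B:\pi_t(w(t)-z(t))\ge\rho\}.
$$
Eventually $E\subset T_0$ up to a null set, since $B$ meets finitely many atoms. On $T_0$ the seminorm $\pi_t$ involves only exponents greater than one, so Chebyshev's inequality gives $\mu(E)=o(e+\eta)$. Separating the exponents equal to one from the others, we also get
$$
\int_E\Theta(w-z)\dmu\le e+\eta\|\ind_Ev\|+\sum_{i:\,p_i>1}\|w_i-z_i\|_{L^{p_i}}^{p_i}=e+o(e+\eta).
$$
By \eqref{eq:growth}, on $E$ we have $f(\cdot,w)-f(\cdot,z)-\eta\gamma\ge-M-bP\,\Theta(w-z)$ with a constant $M$ independent of $w$ and $\eta$. On $B\setminus E$ we use \eqref{eq:unif} and H\"older's inequality. Together these give
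$$
\int_B\big(f(\cdot,w)-f(\cdot,z)\big)\dmu\ge\eta\int_B\gamma\dmu-(K+bP)e-o(e+\eta).
$$
By \eqref{eq:ek}, the same integral over $T\setminus B$ is eventually at least $-\Lambda e-\Lambda\eta\|\ind_{T\setminus B}v\|$. Adding the two estimates proves the lemma.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $v\in X$.
\begin{enumerate}[\upshape(a)]
\item If $v\notin\cK$, then $I\up(0;v)=+\infty$.
\item If \condC\ holds, then $I\up(0;v)\ge\int_Th(t,v(t))\dmu$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) There are a set $E$ of finite measure, $c>0$, $K_n\to\infty$, $\delta_n\to0$ and $A_n\subset E$ such that $\mu(A_n)>c$ and $\Gamma_{K_n,\delta_n}(t,v(t))>cK_n$ on $A_n$. For large $n$ apply Lemma~\ref{lem:patch} on $A_n$ with
$$
k=K_n,\quad K=(1+\mu(E))K_n,\quad\delta=\delta_n,\quad\gamma=cK_n,\quad\mu(B)>c,\quad\Lambda=\sqrt{K_n}.
$$
The points $z_n$ so obtained tend to $0$, and $\limsup_nI(z_n)\le0$. Hence $z_n\to_I0$. For $K_n':=2(1+\mu(E))K_n$ and any $r\in\RR$ we eventually have
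$$
D_{K_n'}I(z_n;v)\ge c^2K_n-\sqrt{K_n}\,\|v\|\ge r+\frac{c^2}{4(1+\mu(E))}K_n' .
$$
Lemma~\ref{lem:treiman} gives $I\up(0;v)>r$.

(b) Let $k$ be as in \condC. By \eqref{eq:hbound}, $H(t):=H_{k(t)}(t,v(t))$ is integrable. Choose sets $A_n\nearrow T$ of finite measure and $\delta_n\in(0,1]$ with $\delta_n(1+\mu(A_n))\to0$. Apply Lemma~\ref{lem:patch} on $A_n$ with $\delta=\delta_n$, $\gamma=H-\theta/n$ and $\mu(A_n\setminus B_n)<2^{-n}$. Then $\ind_{T\setminus B_n}\to0$ a.e., so $\int_{T\setminus B_n}a\dmu\to0$ and $\|\ind_{T\setminus B_n}v\|\to0$. For large $n$ we may take $\Lambda=b+1$. We obtain $z_n\to_I0$ and a constant $K'\ge1$ with
$$
\liminf_nD_{K'}I(z_n;v)\ge\int_TH\dmu .
$$
By Lemma~\ref{lem:treiman}, $I\up(0;v)\ge\int_TH_{k(t)}(t,v(t))\dmu$. The weights $k+j\ind_{A_j}$ also satisfy \condC, and the corresponding integrands increase to $h(t,v(t))$ as $j\to\infty$. Monotone convergence finishes the proof.
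\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Propositions~\ref{prop:upper} and~\ref{prop:lower} give \eqref{eq:main}. Since $0\in\cK$, we have $I\up(0;0)=0$ if and only if \condC\ holds. This is the criterion for nonemptiness.

Define $\cK_1$ like $\cK$, with the same functions $\sigma_{K,\delta}$ but with $v\in L^1(T,Z)$. This set contains $0$, and it is closed because $\sigma_{K,\delta}(t,\cdot)$ is $1$-Lipschitz. It is also decomposable, that is, stable under patching along measurable sets. By \cite[Theorem 3.1]{HiaiUmegaki}, such a set consists of the integrable selections of a measurable closed-valued multifunction $C$. Given $v\in X$, take sets $A_j\nearrow T$ of finite measure. Then $v\in\cK$ if and only if $\ind_{A_j}v\in\cK_1$ for all $j$. Hence $\cK=\Sel(C)$.

Under \condC\ we now have $I\up(0;\cdot)=I_\ell$, where $\ell(t,u):=h(t,u)+\iota_{C(t)}(u)$ is jointly measurable and $\ell(t,0)=0$ a.e. For such an $\ell$ and $\xi\in X^*$,
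\begin{equation}\label{eq:polar}
\xi\le I_\ell\text{ on }X\quad\Longleftrightarrow\quad\xi(t)\le\ell(t,\cdot)\text{ on $Z$ for a.e.\ }t .
\end{equation}
The implication from right to left follows by integration. If the right side fails, select $u(t)$ with $\langle\xi(t),u(t)\rangle>\ell(t,u(t))$ on a set of finite positive measure on which $u$ is bounded. Extended by zero, $u$ violates the left side. This proves \eqref{eq:maindual}.
\end{proof}

\section{Applications: pointwise formulas}

We keep the normalization of Section~\ref{sec:main}. Let $D^\circ,\sigma^\circ,h^\circ$ be the quantities obtained when $\pi_t$ is replaced by the norm. They dominate $D,\sigma,h$. Theorem~\ref{th:main} for a one-point measure space reads
\begin{equation}\label{eq:onepoint}
f_t\up(0;u)=\begin{cases}h^\circ(t,u)&\text{if }\sigma^\circ_{K,\delta}(t,u)\to0\text{ as }(K,\delta)\to(\infty,0),\\+\infty&\text{otherwise}.\end{cases}
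\end{equation}
Here we used that, on such a space, $h^\circ\equiv-\infty$ when \condC\ fails.

\begin{lemma}\label{lem:local}
Let $z\in\dom f_t$, and suppose that $f_t(w)\ge f_t(z)-L|w-z|$ whenever $\pi_t(w-z)<1$. Then $D_Kf_t(z;\cdot)=D_K^\circ f_t(z;\cdot)$ for $K>L$.
\end{lemma}

\begin{proof}
For $\rho\le1$ the quotient in \eqref{eq:D} is at least $(K-L)|w-z|/\eta-K|u|$, and it equals $K|u|$ at $w=z$. So only points with $|w-z|\le2K|u|\eta/(K-L)$ affect the infimum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pointwise}]
By \eqref{eq:polar} it suffices to prove \eqref{eq:naive}. By \eqref{eq:onepoint}, $h(t,\cdot)\le f_t\up(0;\cdot)$, and if $f_t\up(0;v(t))<\infty$ a.e., then $\sigma_{K,\delta}(\cdot,v)\to0$ a.e., so that $v\in\cK$. Theorem~\ref{th:main} therefore gives ``$\le$'' in \eqref{eq:naive}. It remains to show, for $v\in\cK$, that
\begin{equation}\label{eq:goal}
f_t\up(0;v(t))=h(t,v(t))\quad\text{a.e.}
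\end{equation}

On an atom, $\pi_t$ is the norm and $(f_t,v(t))$ is a.e.\ constant. Convergence in measure is then ordinary convergence, and \eqref{eq:goal} follows from \eqref{eq:onepoint}.

On any set $E$ of finite measure, dominated convergence gives $\int_E\sigma_{K,\delta}(\cdot,v)\dmu\to0$ as $(K,\delta)\to(\infty,0)$. Fatou's lemma along integer values of $K$ yields
\begin{equation}\label{eq:liminf}
\inf_{\delta>0}\ \liminf_{K\to\infty}\sigma_{K,\delta}(t,v(t))=0\quad\text{a.e.}
\end{equation}
Fix $t\in T_0$ at which \eqref{eq:liminf} and the hypothesis of the theorem hold, and put $u:=v(t)$. In cases (b) and (c), $D=D^\circ$. In case (a) we shall see that $D_Kf_t=D_K^\circ f_t$ on $U_\delta(t)$ for large $K$ and small $\delta$. By \eqref{eq:onepoint}, it is then enough to prove $\sigma_{K,\delta}(t,u)\to0$. Since $\sigma_{K,\delta}$ is nondecreasing in $\delta$, this follows from \eqref{eq:liminf} whenever $\lim_{K\to\infty}\sigma_{K,\delta}(t,u)$ exists for all small $\delta$.

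(a) Let $S:=\dom f_t$, and let $f_t$ be $L$-Lipschitz on $\{z\in S:|z|\le2\rho\}$. For $z\in U_\rho(t)$ the hypothesis of Lemma~\ref{lem:local} holds with a constant independent of $z$. For $|w-z|\le\rho$ this is the Lipschitz property. For $|w-z|>\rho$ it follows from \eqref{eq:growth}, because $\Theta(w-z)\le|w-z|$ when $\pi_t(w-z)<1$. Thus $D_Kf_t=D_K^\circ f_t$ on $U_\rho(t)$ for large $K$.

For $w\in S$ near $z$ we have $|f_t(w)-f_t(z)|\le L|w-z-\eta u|+L\eta|u|$. Hence, for $K>L$,
$$
\Big|D_K^\circ f_t(z;u)-K\liminf_{\eta\downarrow0}\frac{d_S(z+\eta u)}\eta\Big|\le2L|u|\qquad(z\in U_\rho(t)).
$$
Dividing by $K$ and taking suprema over $z$ shows that the required limit exists for $\delta\le\rho$.

(b) Neither \condC\ nor \eqref{eq:naive} is affected by equivalent renorming, so we may assume from the start that the $Z_i$ are Euclidean. By the Tarski--Seidenberg theorem, $K\mapsto\sigma_{K,\delta}(t,u)$ is semialgebraic. It is therefore eventually monotone \cite{vandenDries}. Being bounded, it has a limit.

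(c) The case $u=0$ is trivial. By homogeneity and reflection assume $u=1$. Suppose $\sigma_{K,\delta}(t,1)\not\to0$. Then there are $z_n\to_{f_t}0$ and $L_n\to\infty$ such that
$$
f_t(z_n+\eta)\ge f_t(z_n)+L_n\eta\qquad\text{for all small }\eta\ge0 .
$$
Given $\delta>0$, take $0<\rho<\delta/2$ with $f_t>-\delta$ on $[-2\rho,2\rho]$. Let $K>2\delta/\rho$, and choose $n$ with $L_n>K$ and $z_n\in U_\rho(t)$. Let $\bar w$ minimize $f_t(w)-Kw$ on $[z_n-\rho,z_n]$. Then
$$
0\le K(z_n-\bar w)\le f_t(z_n)-f_t(\bar w)<2\delta,
$$
so $\bar w>z_n-\rho$ and $\bar w\in U_\delta(t)$. As $L_n>K$, the point $\bar w$ is a local minimizer of $f_t(w)-Kw$ on $\RR$, even if $\bar w=z_n$. It follows that $D_Kf_t(\bar w;1)\ge K$. Thus $\sigma_{K,\delta}(t,1)=1$ for every $\delta$ and all large $K$, contrary to \eqref{eq:liminf}.
\end{proof}

The proof of (b) applies equally to sections $f_t$ definable in an o-minimal expansion of the real field. Case (a) treats a Lipschitz cost and a pointwise constraint together.

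\begin{corollary}\label{cor:constraints}
Let $S:T\rightrightarrows Z$ be measurable with closed values and let $x\in\Sel(S)$. Let $\varphi$ be a normal integrand with $\varphi_t$ Lipschitz near $x(t)$ a.e., and suppose that $f_t:=\varphi_t+\iota_{S(t)}$ satisfies \condH. If \condC\ fails, then $\partial\up I_f(x)=\emptyset$. Otherwise \eqref{eq:naive} and \eqref{eq:naivedual} hold.
\end{corollary}

Taking $S(t)=Z$ gives Theorem~\ref{th:lip}. If $\varphi=0$, then $x(t)$ minimizes $f_t$, so \condC\ holds with $k_i=\theta^{1/q_i}$, and we obtain Theorem~\ref{th:sets}. Neither theorem was used in the proofs above.

\section{Failure of pointwise formulas}

In this section $T=[0,1]$ with Lebesgue measure, $m=1$, and $Z=\RR^2$ is Euclidean. We write $z=(z',z'')$ and $e_1:=(1,0)$, and take $x=0$.

\begin{proof}[Proof of Theorem~\ref{th:counter}]
Choose intervals $E_j\subset T$, $j\ge1$, such that $\mu(E_j)\to0$ and every $t$ lies in infinitely many of them. Let $\omega\ge0$ be a nonzero smooth function with $|\nabla\omega|\le1/4$, compactly supported in the open disc of radius $1/2$ about $(0,1)$. Define
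$$
\omega_j(z):=2^{-j}\omega(4^jz),\qquad f_t(z):=\sqrt{|z''|}+\sum_{j\ge1}\ind_{E_j}(t)\,\omega_j(z).
$$
On $\operatorname{supp}\omega_j$ we have $\frac124^{-j}<z''<\frac324^{-j}$. So the supports are disjoint, $f_t$ is continuous, and $0\le f_t(z)\le\mathrm{const}\cdot\sqrt{|z''|}$. The origin minimizes $f_t$. Hence \condH\ and \condC\ hold, and $h\ge0$.

If $|w''|\le K^{-2}$, then $f_t(w)\ge K|w''|$, and otherwise $f_t(w)\ge1/K$. It follows that $D_Kf_t(0;u)\ge K|u''|$, so
\begin{equation}\label{eq:vertical}
\sigma_{K,\delta}(t,u)\ge|u''| .
\end{equation}

Next consider the directions $\pm e_1$. Taking $w=z\pm\eta e_1$ in \eqref{eq:D} shows that $D_Kf_t(z;\pm e_1)\le|\partial f_t(z)/\partial z'|$. The right side is zero unless $z\in\operatorname{supp}\omega_j$ and $t\in E_j$ for some $j$. In that case it is at most $2^j$, while
$$
\frac{\partial f_t}{\partial z''}(z)\ge2^j\Big(\frac1{\sqrt6}-\frac14\Big)>\frac{2^j}8 .
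$$
So such a point can be $K$-calm only if $2^j\le8K$. Therefore
$$
\Gamma_{K,\delta}(t,\pm e_1)\le\max\big(\{0\}\cup\{2^j:\ t\in E_j,\ 2^j\le8K,\ 4^{-j}<2\delta\}\big).
$$
For fixed $K$ the right side vanishes when $\delta$ is small, so $h(t,\pm e_1)=0$. Moreover, for $\eps\in(0,1)$,
$$
\{t:\sigma_{K,\delta}(t,\pm e_1)>\eps\}\subset\bigcup\{E_j:\ \eps K<2^j\le8K\}.
$$
The union has at most $1+\log_2(8/\eps)$ members, and their indices tend to $\infty$ with $K$. Its measure therefore tends to $0$. By homogeneity and \eqref{eq:vertical}, $\cK=\{v:v''=0\text{ a.e.}\}$. Theorem~\ref{th:main} gives $I_f\up(0;\cdot)=\iota_\cK$, that is, $\partial\up I_f(0)=\{0\}\times L^q$.

Now fix $s\in T$. Choose points $\zeta_\pm$ and $\beta>0$ with $\pm\partial\omega(\zeta_\pm)/\partial z'\ge\beta$. The function $g_0(z):=\sqrt{|z''|}+\omega(z)$ is nonnegative and smooth near $\zeta_\pm$. Hence there is $L>0$ with $g_0(w)\ge g_0(\zeta_\pm)-L|w-\zeta_\pm|$ for all $w$. If $s\in E_j$, then $f_s\ge2^{-j}g_0(4^j\,\cdot)$, with equality near $z_j^\pm:=4^{-j}\zeta_\pm$. Put $K_j:=2^{j+1}L$. Lemma~\ref{lem:local} and differentiability give
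$$
D_{K_j}f_s(z_j^\pm;\pm e_1)=\langle\nabla f_s(z_j^\pm),\pm e_1\rangle\ge\frac{\beta}{2L}K_j .
$$
Since $z_j^\pm\to_{f_s}0$, there are $\delta_j\to0$ such that
\begin{equation}\label{eq:horizontal}
\sigma_{K_j,\delta_j}(s,\pm e_1)\ge\frac\beta{2L}\qquad\text{for the infinitely many $j$ with }s\in E_j .
\end{equation}
By \eqref{eq:onepoint}, \eqref{eq:vertical} and \eqref{eq:horizontal}, $f_s\up(0;\cdot)=\iota_{\{0\}}$. Thus $\partial\up f_s(0)=\RR^2$.

Finally, consider the autonomous integrand $\varphi_t:=f_s$. For it the sequence in \eqref{eq:horizontal} is the same for all $t$, so its cone $\cK$ is $\{0\}$. Theorem~\ref{th:main} gives $\partial\up I_\varphi(0)=X^*$. A rule $\partial^*$ as in the statement would therefore have $\partial^*f_s(0)=\RR^2$ for every $s$. Applied to $f$, it would give $\partial\up I_f(0)=X^*$, which is false.
\end{proof}

By Theorem~\ref{th:pointwise}(c), dimension two is the least possible in this example when $p>1$. Two further examples concern the hypotheses of Theorem~\ref{th:pointwise}.

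\begin{example}
Condition \condC\ cannot be replaced by the existence of an $L^q$-selection of the pointwise Clarke subdifferentials. For $t>0$ let
$$
f_t(z):=\max\{-1,(z'+z'')/t\}+\iota_{\{z'z''=0\}}(z).
$$
The origin is calm, $f_t$ is continuous on its domain, and the Clarke tangent cone to the union of the axes at $0$ is $\{0\}$. Hence $\partial\up f_t(0)=\RR^2$. But no point near $0$ is $K$-calm with $K<1/t$, and $1/t\notin L^q$. So $\partial\up I_f(0)=\emptyset$ for every $p\in[1,\infty)$.
\end{example}

\begin{example}
Theorem~\ref{th:pointwise}(b) is false for $p=1$. Let $f_t=g$, where $g(z)=0$ if $z''=0$, $g(z)=|z'|$ if $z''=(z')^2$, and $g(z)=+\infty$ otherwise. Moving along the two curves shows that $g\up(0;e_1)=1$. By \eqref{eq:onepoint}, the constant function $e_1$ lies in $\cK$. For $p=1$ calmness is global, and comparison with $(s,0)$ shows that $(s,s^2)$, $s\ne0$, is $K$-calm only if $K\ge1/|s|$. Thus only points of the horizontal axis contribute to $h$, and $h(t,e_1)=0$. Consequently $I_f\up(0;e_1)=0$ in $L^1$, whereas $I_f\up(0;e_1)=1$ in $L^p$ for $1<p<\infty$.
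\end{example}

\end{document}
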